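# The Exploration Rate of the Independent Metropolis-Hastings Sampler with a Self-Trained Kernel Density Proposal

Claude

*Autonomous unpublished manuscript*

**Abstract.** An independent Metropolis-Hastings sampler can propose from a kernel density estimate of its own past. If the kernel has compact support and there is no defensive component, the sampler must build up the support of its proposal before any Doeblin condition can hold. We determine how fast it does so, for targets bounded above and below on a convex body in $\mathbb R^d$. With the ball kernel of radius $\epsilon$, the region explored in $n$ steps has inner and outer radius of order $\epsilon n^{1/(d+2)}$. The mixing time and the time at which the importance weights become bounded are both of order $\epsilon^{-(d+2)}$, with no logarithmic factors. If the $n$-th state receives bandwidth $\epsilon_n$, subject to a regularity condition, the sampler is ergodic for all such targets if and only if $\sum_n(\epsilon_n^{d+2}/n)^{1/2}=\infty$. In particular, bandwidths $n^{-\alpha}$ with $1/(d+2)<\alpha<1/d$ can trap the sampler forever, although they give diminishing adaptation and satisfy the usual conditions for consistent density estimation.

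## 1 INTRODUCTION

Markov chain Monte Carlo (MCMC) methods work well only when their proposals suit the target. Adaptive methods try to learn a suitable proposal from the states already produced. This creates a feedback loop, since the proposal also decides which states can be produced next.

The loop is especially tight for the independent Metropolis-Hastings sampler, which has no local moves. Its convergence is governed by the supremum $M$ of the ratio of the target density to the proposal density. Brofos et al. (2022) give an ergodicity theory for adaptive versions in which the adaptation diminishes and the successive suprema $M_n$ are bounded in probability. They point out that it is hard to tell whether training controls $M_n$. As a tractable case, they consider a kernel density estimate made of balls of radius $\epsilon$, and characterize when adding one ball gives $M_{n+1}\le M_n$.

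Suppose now that the centres of the balls are the sampler's own states. Then $M_n=\infty$ until the balls cover the support of the target, and each new centre must lie in an old ball. This raises a question that one-step comparisons cannot address: "How long does the sampler need to make $M_n$ finite, and does it always succeed?"

We answer both parts. Balls centred at independent draws from the target would cover its support after $O(\epsilon^{-d}\log(1/\epsilon))$ draws. The sampler needs order $\epsilon^{-(d+2)}$ steps. With shrinking bandwidths it may never succeed, and the critical bandwidth is $n^{-1/(d+2)}$, well above the threshold $n^{-1/d}$ familiar from density estimation.

Section 2 defines the sampler and Section 3 discusses earlier work. Section 4 states a growth law for the explored region and derives its consequences for fixed and shrinking bandwidths. Section 5 gives examples. All proofs are in the appendices.

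## 2 PRELIMINARIES

We write $B(x,s)$ for the closed Euclidean ball and $\|\nu-\nu'\|_{\rm TV}=2\sup_A|\nu(A)-\nu'(A)|$.

### 2.1 Independent Metropolis-Hastings

**Definition 2.1.** A probability measure $\Pi$ on $\mathbb R^d$ with density $\pi$ is a *regular target* if there is a compact convex set $\mathcal X$ with non-empty interior such that $\pi=0$ off $\mathcal X$ and $0<\pi_-\le\pi\le\pi_+<\infty$ on $\mathcal X$.

No continuity or unimodality is assumed. Given a proposal density $\tilde\pi$, the independent Metropolis-Hastings kernel $K$ draws $y\sim\tilde\pi$ and moves from $x$ to $y$ with probability $\min\{1,\pi(y)\tilde\pi(x)/(\pi(x)\tilde\pi(y))\}$. Otherwise it stays at $x$. It leaves $\Pi$ invariant.

**Proposition 2.2** (Mengersen and Tweedie, 1996). *If $\pi\le M\tilde\pi$ on $\mathcal X$, then $\|K^j(x,\cdot)-\Pi\|_{\rm TV}\le2(1-1/M)^j$ for all $x\in\mathcal X$ and $j\ge1$.*

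### 2.2 The Kernel Density Sampler

**Definition 2.3.** Bandwidths $\epsilon_n\in(0,1]$ are *admissible* if $\epsilon_n$ is non-increasing and $n^\beta\epsilon_n$ is non-decreasing for some $\beta<1/d$.

Increasing $\beta$ preserves this property, so we always take $\beta\in(1/(d+2),1/d)$.

**Definition 2.4.** The *kernel density sampler* starts from $X_1=x_1\in\mathcal X$. Given $\mathcal F_n=\sigma(X_1,\dots,X_n)$, it draws $X_{n+1}\sim K_n(X_n,\cdot)$, where $K_n$ is the independent Metropolis-Hastings kernel with proposal
$$
\tilde\pi_n(x)=\frac1n\sum_{i=1}^n\frac{\mathbf 1\{x\in B(X_i,\epsilon_i)\}}{\mathrm{Vol}(B(X_i,\epsilon_i))}.
$$
Repeated states are counted with multiplicity. The *explored region* and the *weight bound* are
$$
U_n=\bigcup_{i\le n}B(X_i,\epsilon_i),\qquad M_n=\sup_{x\in\mathcal X}\frac{\pi(x)}{\tilde\pi_n(x)}.
$$
The sampler is *ergodic* if $\|\mathrm{Law}(X_n)-\Pi\|_{\rm TV}\to0$ for every $x_1\in\mathcal X$.

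For constant bandwidth, $\tilde\pi_n$ is the estimator considered by Brofos et al. (2022). In general it is the recursive estimator of Wolverton and Wagner (1969). Note that $M_n<\infty$ exactly when $\mathcal X\subset U_n$.

From now on the target is regular and the bandwidths are admissible. Positive constants $c,C$ may change from line to line. They depend only on $d,\mathcal X,\pi_\pm,\beta$, and not otherwise on the bandwidths or on $x_1$. We write $a\asymp b$ for $cb\le a\le Cb$.

**Lemma 2.5.** *For every $n$, $\ \sup_{x\in\mathcal X}\|K_{n+1}(x,\cdot)-K_n(x,\cdot)\|_{\rm TV}\le C/(n\epsilon_n^d)$.*

See Appendix A for the proof. Since $n\epsilon_n^d\ge\epsilon_1^dn^{1-\beta d}$, every admissible sequence gives diminishing adaptation in the sense of Roberts and Rosenthal (2007).

## 3 RELATED WORK

The convergence results for adaptive independence samplers in Andrieu and Moulines (2006), Holden et al. (2009) and Brofos et al. (2022) rest on a bound for the density ratio. The bound is either assumed or enforced by a fixed defensive component in the proposal. Maire et al. (2019) study a closely related algorithm that adds Gaussian components to a defensive density. They prove diminishing adaptation when the number of components is unlimited, and ergodicity for a modification in which that number is capped. In importance sampling, Delyon and Portier (2021) obtain rates and a central limit theorem for kernel density proposals mixed with a safe density whose weight decays slowly. Here there is no defensive component and no cap, and the bound on the density ratio is a conclusion.

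Brown and Rosenthal (2024) derive lower bounds for adaptive MCMC from the tails of the target. Our targets have compact support, and the slowness comes from the feedback. We know of no earlier exploration rate, matching mixing time bounds, or necessary and sufficient bandwidth condition for a sampler of this kind.

Without the accept-reject step, the process is a measure-valued Pólya urn (Mailler and Marckert, 2017). Its genealogy is then a random recursive tree, of height $O(\log n)$ (Pittel, 1994), so it explores a radius of only $O(\epsilon\log n)$. The Metropolis-Hastings correction is therefore what makes the growth polynomial.

Several of our tools are adapted from earlier work. Liu (1996) and Smith and Tierney (1996) solved the fixed independence sampler through the level sets of its weight function, and Lemma B.1 is a form of that structure. Poisson equations are a standard way to handle adaptation (Andrieu and Moulines, 2006), as is comparison with a frozen kernel (Roberts and Rosenthal, 2007). Our bounds on the speed of the frontier follow the pattern of those for lattice growth models (Richardson, 1973). The main new ingredient is a two-sided estimate of occupation times that holds while $M_n=\infty$ (Lemma B.3).

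## 4 ANALYTICAL APPARATUS

Our results all follow from the answer to one question: *how large is $U_n$?* Put
$$
p=\frac{d+2}{2},\qquad \rho_n=\Bigg(\sum_{i=1}^n\sqrt{\frac{\epsilon_i^{d+2}}{i}}\Bigg)^{1/p}.
$$

### 4.1 The Growth Law

**Theorem 4.1.** *There are constants $c,C,\eta>0$ such that, for every $k\ge1$, the following hold for all $n$ simultaneously with probability at least $1-Ce^{-k^\eta}$.*

*(a) $U_n\subset B\big(x_1,C(\rho_n+k\epsilon_1)\big)$.*

*(b) If $\rho_n\ge k\epsilon_1$, then $\mathcal X\cap B(x_1,c\rho_n)\subset U_n$.*

*(c) If $\rho_n\ge\max\{k\epsilon_1,C\}$, then $M_n\le C$.*

The proof occupies Appendices A to D. The exponent has the following informal explanation. Suppose the explored region has radius $R$ at time $n$. A cell of width $\epsilon$ at its frontier is rarely proposed, but the chain stays there correspondingly long. The cell therefore receives its fair share $(\epsilon/R)^d$ of the time. After $\Delta$ steps it holds about $\Delta(\epsilon/R)^d$ states, which have generated about $\Delta^2(\epsilon/R)^d/n$ proposals in the next cell. The frontier advances by $\epsilon$ when this number reaches one. Hence
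$$
\frac{{\rm d}R}{{\rm d}n}\approx\frac{\epsilon}{\Delta}\approx R^{-d/2}\sqrt{\frac{\epsilon^{d+2}}{n}},
$$
whose solution is of order $\rho_n$. The difficulty is that the chain never equilibrates at the frontier: a single stay in a new cell can change the proposal density there by a large factor.

**Theorem 4.2.** *For all $n,k\ge1$,*
$$
\|\mathrm{Law}(X_n)-\Pi\|_{\rm TV}\ge2-C(\rho_n+k\epsilon_1)^d-Ce^{-k^\eta}. \tag{1}
$$
*If $\rho_n\ge C$, then*
$$
\|\mathrm{Law}(X_n)-\Pi\|_{\rm TV}\le Ce^{-c(\rho_n/\epsilon_1)^\eta}+C\,\frac{\log^2(2+n\epsilon_n^d)}{n\epsilon_n^d}. \tag{2}
$$

This theorem and the next two results are proved in Appendix E.

### 4.2 Fixed Bandwidth

**Corollary 4.3.** *Let $\epsilon_n\equiv\epsilon\le c$ and $T=\min\{n:M_n<\infty\}$. With probability at least $1-C\exp(-\epsilon^{-\eta/2})$,*
$$
c\,\epsilon^{-(d+2)}\le T\le C\epsilon^{-(d+2)},\qquad M_n\le C\ \text{ for all }n\ge C\epsilon^{-(d+2)}.
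$$
*Moreover, $\|\mathrm{Law}(X_n)-\Pi\|_{\rm TV}$ is at least $1$ for $n\le c\,\epsilon^{-(d+2)}$, and at most $C\epsilon^2\log^2(2/\epsilon)$ for $n\ge C\epsilon^{-(d+2)}$.*

Thus $M_n$ falls from infinity to a constant independent of $\epsilon$ while $n$ grows by a bounded factor.

### 4.3 Shrinking Bandwidths

**Theorem 4.4.** *For admissible bandwidths, the kernel density sampler is ergodic for every regular target on $\mathbb R^d$ if and only if*
$$
\sum_{n=1}^\infty\sqrt{\frac{\epsilon_n^{d+2}}{n}}=\infty. \tag{3}
$$
*If (3) holds, then $n^{-1}\sum_{i\le n}f(X_i)\to\int f\,{\rm d}\Pi$ almost surely for each bounded measurable $f$. If (3) fails, let $\pi$ be any regular target density and let $\Pi_\lambda$ have density $\lambda^{-d}\pi(x/\lambda)$. Then the sampler for $\Pi_\lambda$ satisfies*
$$
\inf_{x_1}\inf_n\|\mathrm{Law}(X_n)-\Pi_\lambda\|_{\rm TV}\longrightarrow2\qquad(\lambda\to\infty).
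$$

## 5 EXAMPLES

Let $\epsilon_n=\epsilon n^{-\alpha}$ with $0\le\alpha<1/d$, and fix the target. The orders of $T$ below hold with probability tending to one as $\epsilon\to0$, by Theorem 4.1 with $k=\epsilon^{-1/2}$.

*Example 1.* The classical choice for density estimation is $\alpha=1/(d+4)$. It satisfies (3), so no defensive component is needed for ergodicity. However, $\rho_n\asymp\epsilon n^{2/((d+2)(d+4))}$, and so $T\asymp\epsilon^{-(d+2)(d+4)/2}$. In the plane this is $\epsilon^{-12}$, against $\epsilon^{-4}$ for a fixed bandwidth.

*Example 2.* At $\alpha=1/(d+2)$ the sampler is still ergodic. Here $\rho_n\asymp\epsilon(1+\log n)^{2/(d+2)}$, and $\log T\asymp\epsilon^{-(d+2)/2}$.

*Example 3.* For $1/(d+2)<\alpha<1/d$ we have $\epsilon_n\to0$ and $n\epsilon_n^d\to\infty$, and the adaptation diminishes at a polynomial rate. Nevertheless, with probability tending to one, the whole infinite trajectory stays within $O(\sqrt\epsilon)$ of $x_1$. This happens even for the uniform distribution on a cube.

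## 6 CONCLUSION

A sampler that proposes from a kernel density estimate of its own past creates its own Doeblin condition once $\rho_n$ reaches the scale of the target. This determines its burn-in up to constants and identifies the bandwidth sequences for which it is valid on all regular targets.

Our constants depend on the dimension, and we do not prove that the rescaled region has a limiting shape. The proofs use the fact that $n\tilde\pi_n$ increases with $n$, so they do not cover schemes that also shrink the old balls. Kernels and targets with unbounded support are likewise left open.

## A Proofs Concerning the Scales of the Proposal

For $x\in\mathcal X$, the set $\mathcal X\cap B(x,s)$ contains a copy of $\mathcal X$ contracted towards $x$ by the factor $\min\{1,s/\mathrm{diam}\,\mathcal X\}$. Hence
$$
\Pi(B(x,s))\asymp s^d\qquad(x\in\mathcal X,\ 0<s\le1). \tag{4}
$$
Put $u_t=\epsilon_t^{-d}\ge1$. Admissibility gives $\epsilon_n/2\le\epsilon_t\le\epsilon_n$ and $u_n\le u_t\le2u_n$ for $n\le t\le2n$.

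On $\mathcal X$ define $r_t=t\tilde\pi_t/\pi$, $r_0=0$ and $\delta_t=r_t-r_{t-1}$. Then $M_t=t/\inf r_t$ and, for a constant $c_1>0$,
$$
c_1u_t\mathbf 1_{B(X_t,\epsilon_t)}\le\delta_t\le Cu_t,\qquad c\le\int\delta_t\,{\rm d}\Pi\le1. \tag{5}
$$
The transition kernel is $K_t=I+L_t/t$, where
$$
L_tf(x)=\int\min\{r_t(x),r_t(y)\}\,\big(f(y)-f(x)\big)\,\Pi({\rm d}y).
$$

*Proof of Lemma 2.5.* From time $t$ to $t+1$, the function $\min\{r_t(x),r_t(y)\}/t$ changes by at most
$$
\frac{\delta_{t+1}(x)+\delta_{t+1}(y)}{t+1}+\frac{r_t(y)}{t(t+1)}.
$$
By (5), the integral of this against $\Pi({\rm d}y)$ is at most $Cu_t/t$. The total variation distance is at most twice that integral. ∎

Define
$$
\Lambda_t(s)=\int\min\{s,r_t\}\,{\rm d}\Pi .
$$
This function is concave and non-decreasing in $s$, vanishes only at $s=0$, and has derivative $\Pi(r_t>s)$ almost everywhere. By (5), $\Lambda_t\le\Lambda_{t+1}\le\Lambda_t+1$.

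**Lemma A.1.** *For every $t$ and $x\in\mathcal X$ there is $z\in\mathcal X$ such that $r_t\ge c\,r_t(x)$ on $\mathcal X\cap B(z,\epsilon_t/2)$. Consequently $\Lambda_t(s)\ge cs/u_t$ for $0\le s\le\sup r_t$.*

*Proof.* We may assume $r_t(x)>0$. For each $i\le t$ with $x\in B(X_i,\epsilon_i)$, let $z_i$ be the point of the segment $[x,X_i]$ at distance $\min\{\epsilon_t,|X_i-x|\}$ from $x$. Then $z_i\in\mathcal X\cap B(x,\epsilon_t)$. Also $B(z_i,\epsilon_t)\subset B(X_i,\epsilon_i)$, since $\epsilon_t\le\epsilon_i$.

Give $z_i$ weight $u_i$, and cover $B(x,\epsilon_t)$ by $C$ sets of diameter at most $\epsilon_t/2$. One of these sets carries at least a fraction $1/C$ of the total weight. Let $z$ be one of the points $z_i$ in that set. Then $B(z,\epsilon_t/2)\subset B(X_i,\epsilon_i)$ for every $z_i$ in the set, which proves the first claim. For the second, choose $x$ with $r_t(x)\ge s/2$ and use (4). ∎

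Let $H_t$ be the unique solution of $H_t\Lambda_t(H_t)=tu_t$, and put $\Delta_t=\Lambda_t(H_t)\le H_t$. The frontier will turn out to advance one bandwidth in about $\Delta_t$ steps. By definition,
$$
\Delta_t^2=tu_tv_t,\qquad\text{where }v_t=\int\min\{1,r_t/H_t\}\,{\rm d}\Pi\le\Pi(U_t). \tag{6}
$$

**Lemma A.2.** *We have $\sup r_t\ge cH_t$ and $c\sqrt t\le\Delta_t\le t$. If $n\le t\le2n$, then $H_t\le4H_n$ and $\Delta_t\ge\Delta_n$.*

*Proof.* If $\sup r_t<H_t$, then $\Delta_t=\int r_t\,{\rm d}\Pi\ge ct$, so $H_t\le Cu_t\le Cr_t(X_t)$. Thus $\sup r_t\ge cH_t$ in all cases. Lemma A.1 now gives $\Delta_t\ge cH_t/u_t=ct/\Delta_t$, and (5) gives $\Delta_t\le t$.

Next, $4H_n\Lambda_t(4H_n)\ge4nu_n\ge tu_t$, so $H_t\le4H_n$. If $H_t\ge H_n$, then $\Delta_t\ge\Delta_n$ by monotonicity of $\Lambda$. Otherwise $\Delta_t=tu_t/H_t\ge nu_n/H_n=\Delta_n$. ∎

Call $x\in\mathcal X$ *heavy at time $t$* if $r_t\ge\theta H_t$ on $\mathcal X\cap B(x,\epsilon_t/4)$. We fix the constant $\theta\le\min\{1,c_1/4\}$ so small that a heavy point exists at every time. Lemmas A.1 and A.2 allow this. Heavy points lie in $U_t$, and by (4), for $x\in\mathcal X$,
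$$
\text{all of }\mathcal X\cap B(x,s)\text{ is heavy at time }t\quad\Longrightarrow\quad v_t\ge c\min\{s,1\}^d. \tag{7}
$$

## B Proofs Concerning Occupation Times

In the first lemma the time is fixed and its index is omitted.

**Lemma B.1.** *Let $b_0>0$ and let $A\subset\mathcal X$ be a Borel set on which $r\ge b_0$. Define*
$$
\Phi(x)=\int_A\int_{b_0}^{r(y)}\frac{\mathbf 1\{r(x)\le s\}}{\Lambda(s)^2}\,{\rm d}s\,\Pi({\rm d}y),\qquad
\Gamma(x)=\frac{\mathbf 1_A(x)}{\Lambda(r(x))},
$$
*with $\Gamma=0$ off $A$. Then $0\le\Phi,\Gamma\le1/\Lambda(b_0)$ and*
$$
L(\Phi-\Gamma)(x)=\mathbf 1_A(x)-\Pi(A)\frac{\min\{r(x),b_0\}}{\Lambda(b_0)}. \tag{8}
$$

*Proof.* Put $w(s)=\Pi(A\cap\{r>s\})$, so that $w\le\Lambda'$ almost everywhere. By Fubini's theorem,
$$
\Phi(x)=\int_{b_0}^\infty\mathbf 1\{r(x)\le s\}\frac{w(s)}{\Lambda(s)^2}\,{\rm d}s\le\frac1{\Lambda(b_0)}. \tag{9}
$$
The bound on $\Gamma$ is immediate.

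The quantity $L\mathbf 1_{\{r\le s\}}(x)$ equals $\Lambda(s)-s\Pi(r>s)$ if $r(x)>s$, and equals $-r(x)\Pi(r>s)$ otherwise. Hence, for almost every $s>0$,
$$
\frac{L\mathbf 1_{\{r\le s\}}(x)}{\Lambda(s)^2}=\frac{\rm d}{{\rm d}s}\,\frac{\min\{r(x),s\}}{\Lambda(s)}.
$$
Integrating over $s$ and $y$ gives
$$
L\Phi(x)=\int_A\frac{\min\{r(x),r(y)\}}{\Lambda(r(y))}\,\Pi({\rm d}y)-\Pi(A)\frac{\min\{r(x),b_0\}}{\Lambda(b_0)}.
$$
By the definition of $L$, the first term on the right is $L\Gamma(x)+\mathbf 1_A(x)$. ∎

**Blocks and cells.** A *block* is a time interval $[N,2N]$ with $N\ge2$ a power of two. In this appendix and the next, fix a block and write $\epsilon=\epsilon_N$ and $u=u_N$.

Partition $\mathcal X$ into the Voronoi *cells* of a maximal $(\epsilon/32)$-separated subset, breaking ties measurably. Each cell $A$ has diameter at most $\epsilon/16$ and contains the points of $\mathcal X$ within $\epsilon/100$ of its centre. So $\Pi(A)\asymp1/u$ by (4). Write $A\sim A'$ if $\mathrm{dist}(A,A')\le\epsilon$. Each cell has at most $C$ such neighbours. A *visit* to $A$ is any time $t$ with $X_t\in A$.

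**Epochs.** We split the block into *epochs*, the first starting at $N$. For an epoch starting at the stopping time $n<2N$, put
$$
b=H_n,\qquad\Delta=\Delta_n,\qquad h=n/\Delta=b/u_n\ge1,\qquad b_0=\theta b/4.
$$
The epoch ends, and the next one starts, at
$$
\sigma=\min\big\{2N,\ \inf\{t>n:\Lambda_t(b)>2\Delta\}\big\}.
$$
Within this epoch, a cell is *ready at time $t$* if $r_t\ge b_0$ on it. A ready cell stays ready. Probabilities and expectations concerning an epoch are conditional on $\mathcal F_n$.

**Lemma B.2.**

*(i) For $n\le t<\sigma$ we have $\Delta\le\Delta_t\le8\Delta$. If $\sigma<2N$, then $\Delta_\sigma\ge\sqrt2\Delta$. A block has at most $C\log N$ epochs.*

*(ii) A cell containing a point that was heavy at some time in $[N,n]$ is ready at time $n$.*

*(iii) Suppose $A$ has at least $h$ visits in $(n,t]$, where $t\le\sigma$, and $x\in\mathcal X$ is within $\epsilon/8$ of $A$. Then the cell of $x$ is ready at time $t$, and $x$ is heavy at all times in $[t,2N]$.*

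*(iv) At most $C\Delta$ times $t\in[n,\sigma)$ satisfy $r_t(X_t)<b_0$.*

*Proof.* (i) Lemma A.2 and concavity give $\Delta\le\Delta_t\le\Lambda_t(4b)\le8\Delta$. Now let $\sigma<2N$. If $H_\sigma\ge b/\sqrt2$, then $\Delta_\sigma\ge\Lambda_\sigma(b)/\sqrt2\ge\sqrt2\Delta$. Otherwise $\Delta_\sigma=\sigma u_\sigma/H_\sigma\ge\sqrt2\Delta$. The number of epochs is then bounded using $c\le\Delta_t\le2N$.

(ii) If the point was heavy at time $s$, then $r_n\ge\theta H_s\ge\theta b/4$ on its cell, since $\epsilon/16\le\epsilon_s/4$.

(iii) The ball added at each visit has radius at least $\epsilon/2$, so it contains $B(x,\epsilon/4)$. Hence $r_t\ge c_1hu_n=c_1b\ge4\theta b$ on $\mathcal X\cap B(x,\epsilon/4)$. Finally, $H_s\le4b$ for $s\in[t,2N]$.

(iv) Let $V_A$ be the number of visits to $A$ in $(n,\sigma-1]$. From the $j$-th such visit onwards, $r_t\ge c_1ju_n$ on $A$. So at most $\min\{V_A,h\}$ of these visits have $r_t(X_t)<b_0$. Moreover,
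$$
2\Delta\ge\Lambda_{\sigma-1}(b)\ge\sum_A\Pi(A)\,u_n\min\{h,c_1V_A\}\ge c\sum_A\min\{h,V_A\}.
$$
The remaining time $t=n$ contributes at most $1\le C\Delta$. ∎

**Lemma B.3.** *Let $S\le S'$ be stopping times with values in $[n,\sigma]$. Let $A$ be a cell that is ready at time $S$ on the event $\{S<S'\}$, and let $V$ be the number of visits to $A$ in $(S,S']$. Then*
$$
\frac{ch}{\Delta}\,\mathbb E[S'-S\mid\mathcal F_S]-Ch\ \le\ \mathbb E[V\mid\mathcal F_S]\ \le\ \frac{Ch}{\Delta}\,\mathbb E[S'-S\mid\mathcal F_S]+Ch.
$$

*Proof.* Condition on $\mathcal F_S$ and assume $S<S'$. All sums run over $S\le t<S'$. Put $\Delta_0=\theta\Delta/4$. Concavity gives $\Lambda_t(b_0)\ge\Delta_0$ for $t\ge n$, and $\Lambda_t(b_0)\le2\Delta$ for $t<\sigma$.

Let $\Phi_t,\Gamma_t,w_t$ be the functions of Lemma B.1 at time $t$, and put $\psi_t=\Phi_t-\Gamma_t$. Then $|\psi_t|\le1/\Delta_0$. Write (8) as $L_t\psi_t=\mathbf 1_A-g_t$. Since $\Pi(A)b_0\asymp h$,
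$$
\frac{ch}\Delta\mathbf 1\{r_t\ge b_0\}\le g_t\le\frac{Ch}\Delta\qquad(t<\sigma). \tag{10}
$$
Put $e_t=(\psi_{t+1}-\psi_t)(X_{t+1})$. Optional stopping gives
$$
\Big|\,\mathbb E\sum_t\frac{\mathbf 1_A(X_t)-g_t(X_t)}t+\mathbb E\sum_te_t\Big|=\big|\mathbb E\,\psi_{S'}(X_{S'})-\psi_S(X_S)\big|\le\frac C\Delta. \tag{11}
$$
Note that $\sum_t\mathbf 1_A(X_t)$ differs from $V$ by at most $1\le h$, and that $N/\Delta\asymp h$.

*Upper bound.* We have $\Gamma_{t+1}\le\Gamma_t$, $w_{t+1}\ge w_t$ and $\Lambda_{t+1}\le\Lambda_t+1$. So (9) gives
$$
\Phi_t(x)-\Phi_{t+1}(x)\le\frac{\Pi(A)\,\delta_{t+1}(x)}{\Delta_0^2}+\int_{b_0}^\infty\frac{2w_t(s)}{\Lambda_t(s)^3}\,{\rm d}s\le\frac C{\Delta^2}.
$$
The first term accounts for the change in the indicator, and the second for the change in $\Lambda$. The last step uses (5) and $w_t\le\Lambda_t'$. Thus $e_t\ge-C/\Delta^2$. Insert this and (10) into (11), and multiply by $2N$.

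*Lower bound.* The integrand in the definition of $\Phi_t$ is non-increasing in $t$. Hence, for every $x$,
$$
\Phi_{t+1}(x)-\Phi_t(x)\le\int_A\int_{r_t(y)}^{r_{t+1}(y)}\frac{{\rm d}s}{\Lambda_{t+1}(s)^2}\,\Pi({\rm d}y).
$$
On this range of $s$, Lemma A.1 gives $\Lambda_{t+1}(s)\ge\max\{\Delta_0,cs/u\}$. For fixed $y$, the ranges for different $t$ do not overlap. Therefore
$$
\sum_t(\Phi_{t+1}-\Phi_t)(X_{t+1})\le\Pi(A)\int_0^\infty\frac{{\rm d}s}{\max\{\Delta_0,cs/u\}^2}\le\frac C\Delta.
$$
For $x\in A$, concavity gives
$$
\Lambda_{t+1}(r_{t+1}(x))-\Lambda_t(r_t(x))\le1+\delta_{t+1}(x)\frac{\Lambda_t(r_t(x))}{r_t(x)}.
$$
Dividing by $\Lambda_t(r_t(x))^2$, and using $\Delta^2\ge cN$ and $b\Delta=nu_n$, we get
$$
\Gamma_t(x)-\Gamma_{t+1}(x)\le\frac1{\Delta_0^2}+\frac{Cu}{b_0\Delta_0}\le\frac CN .
$$
Off $A$ this difference is zero. Thus $\sum_te_t\le C/\Delta+CV/N$, and (11) yields
$$
\mathbb E\sum_tg_t(X_t)\le C\,\mathbb EV+Ch.
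$$
By (10) and Lemma B.2(iv), $\sum_tg_t(X_t)\ge(ch/\Delta)(S'-S-C\Delta)$. This completes the proof. ∎

## C Proofs Concerning the Speed of the Frontier

Let $R_t=\max_{i\le t}(|X_i-x_1|+\epsilon_i)$, so that $U_t\subset B(x_1,R_t)$. Since $X_{t+1}\in U_t$, we have $R_t\le t\epsilon_1$. Also $R_t\le\mathrm{diam}\,\mathcal X+1$.

**Lemma C.1.** *Fix an epoch and $m\ge1$. With probability at least $1-CN^{2d+3}e^{-m}$, the following hold for all $t\in[n,\sigma]$.*

*(i) $R_t\le R_n+C\epsilon\big((t-n)/\Delta+m\big)$.*

*(ii) Let $A$ be a cell ready at time $n$, let $A'$ be any cell, and let $j\ge1$ be an integer. If $t-n\ge C\Delta\big(\mathrm{dist}(A,A')/\epsilon+j+m\big)$, then $A'$ has at least $jh$ visits in $(n,t]$.*

*Proof.* Since $t-n\le N$ and $\Delta\ge c$, only integers $j\le CN$ and cells meeting $B(x_1,CN\epsilon_1)$ are relevant. There are at most $C(N\epsilon_1/\epsilon)^d\le CN^{d+1}$ such cells. It therefore suffices to obtain failure probability $e^{-m}$ for each cell in (i) and for each triple $(A,A',j)$ in (ii).

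(i) Let $T_A$ be the first visit to $A$ in $(n,\sigma]$, with $T_A=\infty$ if there is none. Let $V_A(t)$ count the visits in $(n,\min\{t,\sigma\}]$. After $\lceil h\rceil$ visits, $A$ is ready. Applying the upper bound of Lemma B.3 from that time on gives
$$
\mathbb EV_A(t)\le Ch\,\mathbb E\Big[\mathbf 1\{T_A\le t\}\Big(1+\frac{t-T_A}\Delta\Big)\Big].
$$
Suppose $A\cap U_n=\emptyset$. To enter $A$, the sampler must propose from a ball added after time $n$ and centred in a cell $A'\sim A$. Hence
$$
\Pr[T_A=t+1]\le\frac1n\sum_{A'\sim A}\mathbb EV_{A'}(t).
$$
Put $y_A=\mathbb E\exp(-\kappa(T_A-n)/\Delta)$, where $\kappa>0$. Combining the last two displays and using $h/n=1/\Delta$,
$$
y_A\le\frac C\Delta\sum_{A'\sim A}y_{A'}\sum_{i\ge0}e^{-\kappa(i+1)/\Delta}\Big(1+\frac i\Delta\Big)\le C\Big(\frac1\kappa+\frac1{\kappa^2}\Big)\max_{A'\sim A}y_{A'}.
$$
Fix the constant $\kappa$ so that the coefficient of the maximum is at most $1/e$. Passing to a neighbouring cell reduces the distance to $U_n$ by less than $2\epsilon$, and $y_A\le1$ always. By iteration,
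$$
y_A\le\exp\big(1-\mathrm{dist}(A,U_n)/(2\epsilon)\big)
$$
for every cell. By Markov's inequality, with probability at least $1-e^{-m}$,
$$
\mathrm{dist}(A,U_n)\le2\epsilon\big(\kappa(T_A-n)/\Delta+m+1\big).
$$
Applied to the cells visited in $(n,t]$, this gives (i).

(ii) By following a segment from $A$ to $A'$, choose cells $A=A_1,\dots,A_q$ such that consecutive cells contain points at distance at most $\epsilon/8$, the last $j$ cells equal $A'$, and $q\le C(\mathrm{dist}(A,A')/\epsilon+j)$. Put $S_0=n$. Let $S_i$ be the time of the $\lceil h\rceil$-th visit to $A_i$ after $S_{i-1}$, or $\sigma$ if that comes first. By Lemma B.2(iii), $A_i$ is ready at time $S_{i-1}$ on the event $\{S_{i-1}<\sigma\}$.

For any stopping time $S\in[S_{i-1},S_i]$, the cell $A_i$ has at most $2h$ visits in $(S,S_i]$. The lower bound of Lemma B.3 therefore gives $\mathbb E[S_i-S\mid\mathcal F_S]\le C\Delta$. Put $W=\lceil2C\Delta\rceil$ and apply Markov's inequality at the times $S=\min\{S_{i-1}+lW,S_i\}$. This gives
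$$
\Pr[S_i-S_{i-1}>lW\mid\mathcal F_{S_{i-1}}]\le2^{-l}\qquad(l=0,1,\dots).
$$
Hence $\mathbb E[\exp(c(S_i-S_{i-1})/\Delta)\mid\mathcal F_{S_{i-1}}]\le e$ for a small $c$. It follows that $S_q-n<C\Delta(q+m)$ with probability at least $1-e^{-m}$. For $t$ as in the statement, we then have $S_q<t\le\sigma$. So no stage was cut short, and the last $j$ stages supply the required visits. ∎

Fix
$$
\gamma=\min\Big\{\frac1{2(d+2)},\frac{1-\beta d}4\Big\},
$$
and define the *clock* of the block by $\tau_t=\sum_{s=N}^{t-1}1/\Delta_s$ for $N\le t\le2N$.

**Proposition C.2.** *For $N\ge C$, the following hold with probability at least $1-\exp(-N^{\gamma/3})$.*

*(i) $R_{2N}\le R_N+C\epsilon(\tau_{2N}+N^\gamma)$.*

*(ii) If $x$ is heavy at time $N$ and $\tau_t\ge N^\gamma$, then all of $\mathcal X\cap B(x,c\epsilon\tau_t)$ is heavy at time $t$.*

*(iii) If all of $\mathcal X$ is heavy at time $N$ and $\tau_{2N}\ge N^\gamma$, then $r_{2N}\ge cN$ on $\mathcal X$.*

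*Proof.* Apply Lemma C.1 with $m=N^{\gamma/2}$ to each of the at most $C\log N$ epochs. This gives the stated probability for large $N$. Within an epoch, $\tau_t-\tau_n\asymp(t-n)/\Delta$ by Lemma B.2(i). Summing Lemma C.1(i) over the epochs proves (i).

(ii) The epochs divide $[N,t]$ into pieces. Let $\xi_i$ be the increment of the clock over the $i$-th piece. Suppose $x'$ has been heavy at some time between $N$ and the start of that piece. By Lemma B.2(ii), Lemma C.1(ii) with $j=1$, and Lemma B.2(iii), every $y\in\mathcal X$ with
$$
|y-x'|\le\epsilon(c\xi_i-Cm)
$$
is heavy from the end of the piece until $2N$. These radii sum to at least $\epsilon(c\tau_t-Cm\log N)$, which is at least $c\epsilon\tau_t/2$ for large $N$. To reach any point within this distance of $x$, advance along the segment from $x$ during those pieces whose radius is positive.

(iii) Now $v_N\ge\theta$ and $v_{2N}\le1$, so $\Delta_{2N}\le C\Delta_N$ by (6). By Lemma B.2(i) there are at most $C$ epochs, and one of them has length at least $cN$. In that epoch every cell is ready from the start, and $N/\Delta\ge c\tau_{2N}\ge cN^\gamma$. For large $N$, Lemma C.1(ii) therefore applies with $A'=A$ and some $j\ge cN/\Delta$. On every cell we obtain $r_{2N}\ge c_1jhu_n=c_1jb\ge cN$, because $b\ge\Delta$. ∎

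## D Proofs Concerning the Growth Law

*Proof of Theorem 4.1.* In this proof $N,N',N_0,N_1$ denote powers of two. Fix $N_0\ge C$, and work on the event that Proposition C.2 holds in every block with $N\ge N_0$. Its probability is at least $1-C\exp(-N_0^{\gamma/3})$. The rest of the argument is deterministic.

Put $a_N=\epsilon_NN^{1/(d+2)}$ and $z_N=\epsilon_N\tau_{2N}$, where $\tau$ is the clock of the block $[N,2N]$. The definition of $\rho_n$ gives
$$
\rho_N^p\asymp\sum_{N'\le N}a_{N'}^p,\qquad a_N\le\rho_N,\qquad\rho_{2n}\le2\rho_n,\qquad\rho_n\le C\epsilon_1n. \tag{12}
$$
By (6), $\Delta_t^2\le CNu_NR_{2N}^d$ throughout the block. Since $p-1=d/2$, this gives
$$
\tau_{2N}\ge c\sqrt N\,(\epsilon_N/R_{2N})^{d/2},\qquad\text{equivalently}\qquad a_N^p\le Cz_NR_{2N}^{p-1}. \tag{13}
$$

*Step 1: a crude outer bound.* We claim that
$$
z_N\le Ca_N\qquad\text{if }N\ge N_0\text{ and }a_N\le1. \tag{14}
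$$
There is a heavy point at time $N$. Whenever $\tau_t\ge N^{1/(d+2)}$, Proposition C.2(ii) and (7) give $v_t\ge ca_N^d$. Then $\Delta_t\ge cN^{(d+1)/(d+2)}$ by (6). Such times contribute at most $CN^{1/(d+2)}$ to the clock. The earlier times contribute at most $N^{1/(d+2)}+C$. This proves (14).

It follows that, for $N\ge N_0$,
$$
R_{2N}\le\epsilon_1N_0+C\sum_{N'\le N}a_{N'}.
$$
If every $a_{N'}$ in the sum is at most $1$, this comes from (14) and Proposition C.2(i). Otherwise it holds because $R_{2N}\le\mathrm{diam}\,\mathcal X+1$.

Now $\epsilon_{N'}\le\epsilon_N(N/N')^\beta$ and $\beta>1/(d+2)$. Summing a geometric series gives $R_{2N}\le CN_0\epsilon_NN^\beta$. By (13), $\tau_{2N}\ge cN_0^{-d/2}N^{2\gamma}$. Let $N_1\ge N_0$ be the least power of two above $(CN_0)^{d/\gamma}$, for a large enough $C$. Then
$$
\tau_{2N}\ge N^\gamma\qquad\text{in every block with }N\ge N_1. \tag{15}
$$

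*Step 2: the inner and outer radii follow the same clock.* Put $R_*=\epsilon_1N_1\ge R_{N_1}$ and $Z_N=\sum_{N_1\le N'<N}z_{N'}$. Let $x_*$ be heavy at time $N_1$, so that $|x_*-x_1|\le R_*$. By (15), parts (i) and (ii) of Proposition C.2, and convexity, induction gives for all $N\ge N_1$:
$$
R_N\le R_*+CZ_N,\qquad\text{all of }\mathcal X\cap B(x_*,cZ_N)\text{ is heavy at time }N. \tag{16}
$$

*Step 3: the size of the clock.* For $N_1\le N'<N$, (13) and (16) give $a_{N'}^p\le Cz_{N'}(R_*+Z_N)^{p-1}$. Sum over $N'$, and use (12) together with $\rho_{N_1}\le CR_*$. The result is
$$
\rho_N\le C(R_*+Z_N)\qquad(N\ge N_1). \tag{17}
$$

For the converse, suppose $N\ge N_1$, $a_N\le1$ and $Z_N\le1$. By (16) and (7), $v_N\ge cZ_N^d$. Since $\Delta_t\ge\Delta_N$ throughout the block, $z_N\le\epsilon_NN/\Delta_N=a_N^p/\sqrt{v_N}$. Hence $z_NZ_N^{p-1}\le Ca_N^p$. Together with (14), this gives
$$
Z_{2N}^p-Z_N^p\le C\big(z_NZ_N^{p-1}+z_N^p\big)\le Ca_N^p.
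$$
By induction and (12), there is a constant $C_2\ge1$ such that $Z_N\le C_2\rho_N$ whenever $N\ge N_1$ and $\rho_N\le1/C_2$. The last condition keeps $a_{N'}\le1$ and $Z_{N'}\le1$ at each earlier stage of the induction.

In this range, (16) gives $R_N\le R_*+C\rho_N$. The same bound is trivial if $\rho_N>1/C_2$ or $N<N_1$. Using $\rho_{2n}\le2\rho_n$ to pass to general times,
$$
R_n\le R_*+C\rho_n\qquad\text{for all }n. \tag{18}
$$

*Step 4: the choice of $N_0$.* We may assume $k\ge C$, since otherwise the probability bound can be made vacuous. Let $C_3$ be a large constant, and take the largest $N_0$ for which $C_3N_1\le k$. Then $N_0\ge ck^{\gamma/d}$, so the failure probability is at most $Ce^{-k^\eta}$ with $\eta=\gamma^2/(4d)$. Since $R_*\le k\epsilon_1/C_3$, (18) proves (a).

Suppose $\rho_n\ge k\epsilon_1$, so that $R_*\le\rho_n/C_3$. For $C_3$ large, (12) forces $n\ge4N_1$. Choose $N\ge N_1$ with $2N\le n<4N$. Then $\rho_N\ge\rho_n/4$, and (17) gives $Z_N\ge c\rho_n$ if $C_3$ is large. By (16), again for $C_3$ large, all of $\mathcal X\cap B(x_1,c\rho_n)$ is heavy at time $N$. This proves (b).

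If also $\rho_n\ge C$, that ball contains $\mathcal X$. Then (15) and Proposition C.2(iii) give $r_n\ge r_{2N}\ge cn$ on $\mathcal X$, which is (c). ∎

## E Proofs Concerning Ergodicity

Let $\bar M$ denote the bound on $M_n$ in Theorem 4.1(c).

*Proof of Theorem 4.2.* For (1), test the two measures on the ball in Theorem 4.1(a).

For (2), put $\nu=n\epsilon_n^d\le n$. We may assume $\nu\ge C$, since otherwise the bound is trivial. Then $j=\lceil\bar M\log\nu\rceil\le n/2$, and $s=n-j$ satisfies $\rho_s\ge\rho_n/2$. Theorem 4.1(c) with $k=\rho_s/\epsilon_1\ge1$ shows that
$$
\Pr[M_s>\bar M]\le Ce^{-c(\rho_n/\epsilon_1)^\eta}.
$$
For $|f|\le1$, telescoping gives
$$
\mathbb E[f(X_n)\mid\mathcal F_s]-K_s^jf(X_s)=\sum_{t=s}^{n-1}\mathbb E\big[(K_t-K_s)K_s^{n-t-1}f(X_t)\mid\mathcal F_s\big].
$$
By Lemma 2.5, the right side is at most $Cj^2/\nu$ in absolute value. On $\{M_s\le\bar M\}$, Proposition 2.2 gives $|K_s^jf-\Pi f|\le2/\nu$. Taking expectations proves (2). ∎

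*Proof of Corollary 4.3.* Take $\beta=1/(d+1)$ and $k=\epsilon^{-1/2}$, and note that $\rho_n\asymp\epsilon n^{1/(d+2)}$. For $n\le c\epsilon^{-(d+2)}$ and $\epsilon\le c$, the ball in Theorem 4.1(a) is too small to contain $\mathcal X$, and the right side of (1) is at least $1$. For $n\ge C\epsilon^{-(d+2)}$, apply Theorem 4.1(c) and (2), using $n\epsilon^d\ge\epsilon^{-2}$ and $\rho_n/\epsilon\ge1/\epsilon$. ∎

*Proof of Theorem 4.4.* If (3) holds, then $\rho_n\to\infty$. Since also $n\epsilon_n^d\to\infty$, (2) gives ergodicity.

For the strong law, let $|f|\le1$. Letting $k\to\infty$ in Theorem 4.1(c) shows that almost surely $M_t\le\bar M$ for all large $t$. Put $f_t=\sum_{j\ge0}(K_t^jf-\Pi f)$ when $M_t\le\bar M$, and $f_t=0$ otherwise. Then $|f_t|\le C$ by Proposition 2.2. When $M_t,M_{t+1}\le\bar M$, we have $f_t-K_tf_t=f-\Pi f$ and
$$
f_{t+1}-f_t=\sum_{j\ge0}K_{t+1}^j(K_{t+1}-K_t)f_t .
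$$
The function $(K_{t+1}-K_t)f_t$ has mean zero under $\Pi$. So Proposition 2.2 and Lemma 2.5 give $|f_{t+1}-f_t|\le C/(t\epsilon_t^d)$. For all large $t$,
$$
f(X_t)-\Pi f=\big[f_t(X_t)-f_{t+1}(X_{t+1})\big]+(f_{t+1}-f_t)(X_{t+1})+\big[f_t(X_{t+1})-K_tf_t(X_t)\big].
$$
The first term telescopes, the second tends to zero, and the third is a bounded martingale difference. The averages of all three tend to zero almost surely.

Finally, suppose (3) fails, so that $\rho_\infty=\lim_n\rho_n<\infty$. Let $(X_n)$ be the sampler for $\Pi_\lambda$, with $\lambda\ge1$. Then $(X_n/\lambda)$ is the sampler for $\Pi$ with bandwidths $\epsilon_n/\lambda$, which are admissible with the same $\beta$. Applying (1) to it with $k=\sqrt\lambda$ gives, for all $n$ and $x_1$,
$$
\|\mathrm{Law}(X_n)-\Pi_\lambda\|_{\rm TV}\ge2-C\big(\rho_\infty/\lambda+\lambda^{-1/2}\big)^d-C\exp(-\lambda^{\eta/2}).
$$
The constants do not depend on $\lambda$, so the right side tends to $2$. In particular, the sampler is not ergodic for the regular target $\Pi_\lambda$ when $\lambda$ is large. ∎
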